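\documentclass[10pt,conference,onecolumn]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Hinf}{\mathcal{H}_\infty}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\step}[2]{\par\smallskip\textbf{#1.} \emph{\underline{#2}}:\par}

\begin{document}

\title{\bf Unavoidable Safety Violations in Online $\Hinf$ Control with Deterministic Static Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

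\begin{abstract}
This paper asks how often an online controller must violate an $\Hinf$ safety constraint whose weights are disclosed only after the controller is chosen.
The plant is known, and has $m$ control inputs and $p$ disturbance inputs.
The weights are bounded, and one strongly stable gain meets the constraint of every round with a known margin $\delta$.
For all $m,p\ge2$, we construct a plant on which every deterministic rule for choosing static state-feedback gains can be made unsafe in $\Omega(\delta^{-(m+p-1)})$ consecutive rounds.
We also give a rule of this kind that is unsafe in $O(\delta^{-(m+p-1)}\log(1/\delta))$ rounds on every plant, so the exponent is exact.
At a small fixed margin, the minimax number of unsafe rounds is $e^{\Theta(m)}$ on an explicit family of plants with $4m$ states.
In contrast, a number polynomial in the dimensions and in $\log(1/\delta)$ suffices for dynamic controllers, and for randomized gains when the weights are fixed in advance.
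Finally, we show that no deterministic update of static gains can guarantee safety for the running averages of the weights, even when a safe gain exists in hindsight.
\end{abstract}

\section{Introduction}

Online learning is increasingly used to tune controllers whose objectives change during operation \cite{cohen,agarwal,akbari}.
In a safety-critical plant, a small average cost is not enough.
Each controller that is deployed should also limit the effect of an adversarial disturbance, and a standard way to ask for this is a bound on an $\Hinf$ norm.
When the objective is fixed and the state is measured, a static gain suffices to meet such a bound while minimizing the usual upper bound on the $\mathcal{H}_2$ cost \cite{haddad,kaminer}.

Ramasubramanian, Xiao, Bushnell, and Poovendran \cite{source} proposed an online version of this problem.
In each round a learner selects a static gain, and the weights of the controlled output are disclosed afterwards.
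The same output defines the cost and the $\Hinf$ constraint.
The learner must therefore commit to a gain before it knows which gains are safe.
The algorithm of \cite{source} is a deterministic Riccati update, and Theorem~1 of that paper asserts that all its gains are safe if the first one is.
The proof shows that one update preserves safety for the weights used in that update.
It does not cover the change of weights between rounds, and we will see that this step can fail.

In this paper, we determine the best guarantee that can take its place.
We suppose that some fixed gain is safe in every round with a margin, and we count the rounds in which the learner is unsafe.
Since a gain has finitely many entries, one might expect a bisection argument to give a count that is logarithmic in the margin.
This is so for randomized learners.
It is false for every deterministic learner that uses static gains, whatever its computational power.

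\subsection{Contributions}

Let the plant have $n$ states, $m$ control inputs, and $p$ disturbance inputs.
As in \cite{source}, safety in a round refers to the time-invariant loop formed by the controller and weights of that round.
Assume that the weights are bounded and that a strongly stable gain is always safe with a known margin $\delta$.
Our results are as follows.
\begin{itemize}
\item For all $m,p\ge2$, there is a plant on which every deterministic static learner can be made unsafe in each of its first $\Omega(\delta^{-(m+p-1)})$ rounds (Theorem~\ref{ThmMargin}). The weights are uniformly positive definite.
\item On every plant, a deterministic static learner is unsafe in at most $mn(C/\delta)^{m+p-1}\log(1/\delta)$ rounds, where $C$ depends only on norm and stability bounds (Theorem~\ref{ThmUpper}). Thus, for $m,p\ge2$, the worst-case exponent is $m+p-1$, although a gain has $mn$ entries.
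\item For a small absolute constant $\delta$, the minimax count is $e^{\Theta(m)}$ on plants with $p=m$, $n=4m$, and $0/1$ system matrices (Theorems~\ref{ThmExp} and~\ref{ThmUpper}). On the same plants, deterministic dynamic controllers achieve $O(m^4)$, and randomized gains achieve $O(m^2)$ in expectation against weights fixed in advance.
\item If safety is judged by the running averages of the weights, a deterministic static learner can still be made unsafe for $T$ consecutive rounds, with a margin polynomial in $1/T$ (Theorem~\ref{ThmAvg}). The weights in this result are positive definite, but not uniformly in $T$.
\end{itemize}

\subsection{Outline of Paper}

Section~\ref{Related} reviews earlier work, and Section~\ref{Problem} formulates the problem.
Section~\ref{Solution} proves the lower and upper bounds.
Section~\ref{Averaged} examines the update of \cite{source} and averaged weights.
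Section~\ref{Conclusion} lists the questions that remain open.

\section{Related Work}\label{Related}

For one fixed specification, the set of safe gains is well understood.
The authors of \cite{zhang} showed that certain policy optimization methods never leave it.
In continuous time, the set is path-connected and the mixed $\mathcal{H}_2/\Hinf$ cost has no spurious stationary points on it \cite{pai}.
Several specifications are usually handled by imposing a common Lyapunov function, which is conservative \cite{scherer}.
Our lower bounds come from intersections of many safe sets, to which the results for one specification do not apply.

Online linear quadratic control with adversarial weights was studied in \cite{cohen}, where strong stability was introduced.
A Riccati update with logarithmic regret under a boundedness assumption was given in \cite{akbari}, and \cite{source} adapted it to the $\Hinf$ setting.
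Regret under known state and input constraints was bounded in \cite{li,jiang}.
The authors of \cite{ho} bounded the number of violations of a control objective when the model, rather than the specification, is unknown.
Computational obstacles to competing with state feedback in time-varying plants were found in \cite{minasyan}.
We are not aware of earlier lower bounds on the number of $\Hinf$ violations for a known plant.

Counting unsafe rounds is an instance of the mistake-bound model \cite{littlestone}.
It is known that a learner confined to its comparison class can make far more mistakes than an unrestricted one.
Our Lemma~\ref{LemAttack} is the approximate fingerprint argument of \cite{angluin}.
The loss is governed by a Helly-type number of the class \cite{balcazar,hanneke}, and our upper bound follows that principle.
It uses a sampling argument in the manner of \cite{clarkson}, and a packing argument from the approximation of convex bodies \cite{dudley}.
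The randomized and dynamic learners are standard elimination and centerpoint methods, included for comparison.
Our contribution is to realize these obstructions with $\Hinf$ constraints on full state feedback, and to find their exact exponent.

\section{Preliminaries and Problem Formulation}\label{Problem}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $M^*$ for the conjugate transpose.
Transfer matrices are functions of the delay variable $\zeta$, and $\|\cdot\|_\infty$ is the largest operator norm on $|\zeta|=1$.
The letter $C$ denotes a positive constant that may change from line to line.
Consider the plant
\begin{align}
x_{t+1}=Ax_t+Bu_t+Dw_t,\qquad z_t=(Q_t^{1/2}x_t,\;R_t^{1/2}u_t),
\end{align}
with $x_t\in\R^n$, $u_t\in\R^m$, and $w_t\in\R^p$. Throughout,
\begin{align*}
d:=m+p-1 .
\end{align*}

A \emph{weight} is a real matrix $W=\diag(Q,R)\ge0$.
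A \emph{gain} $K$ acts by $u=Kx$; its sign is opposite to that in \cite{source}.
If $A+BK$ is stable, the maps from $w$ to $x$, to $u$, and to $(x,u)$ are
\begin{align*}
\Phi_K(\zeta):=\sum_{j\ge1}\zeta^j(A+BK)^{j-1}D,\qquad U_K:=K\Phi_K,\qquad Z_K:=\begin{bmatrix}\Phi_K\\U_K\end{bmatrix}.
\end{align*}
The squared $\Hinf$ norm from the disturbance to the output is
\begin{align}\label{EqnF}
f_W(K):=\max_{\omega\in[0,\pi]}\lambda_{\max}\big(Z_K(e^{\ii\omega})^*\,W\,Z_K(e^{\ii\omega})\big).
\end{align}
We set $f_W(K)=\infty$ if $K$ is not stabilizing.
By scaling the weights, we take the attenuation level to be $\gamma=1$.
Thus $K$ is \emph{safe} for $W$ if $f_W(K)<1$.
For a stabilizing dynamic controller, we use (\ref{EqnF}) with its closed-loop map in place of $Z_K$.

\begin{definition}[Strongly Stable Gains \cite{cohen}]
Let $\kappa\ge1$ and $\epsilon\in(0,1]$.
The set $\cS$ of $(\kappa,\epsilon)$-strongly stable gains consists of all $K$ such that $\|K\|\le\kappa$ and $\|H^{-1}(A+BK)H\|\le1-\epsilon$ for some $H$ with $\|H\|\|H^{-1}\|\le\kappa$.
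\end{definition}

\begin{assumption}\label{Assump}
For constants $\sigma>0$ and $\delta\in(0,1/2]$:
\begin{enumerate}
\item The weights are fixed before the first round, and $0\le W_t\le\sigma I$.
\item Some $K^\star\in\cS$ satisfies $f_{W_t}(K^\star)\le1-\delta$ for all $t$.
\end{enumerate}
\end{assumption}

In the terminology of \cite{source}, $K^\star$ is a strongly stable disturbance attenuating policy at level $\sqrt{1-\delta}$ (with a non-strict inequality) in every round.

\begin{problem}\label{Prob}
The learner knows $A,B,D,\kappa,\epsilon,\sigma$, and $\delta$.
In round $t$ it selects $K_t$ and is then shown $W_t$.
The round is \emph{unsafe} if $f_{W_t}(K_t)\ge1$.
Minimize the worst-case number of unsafe rounds under Assumption~\ref{Assump}.
\end{problem}

A \emph{deterministic static learner} selects a gain as a function of the past weights and the observed states.
In our lower bounds, the initial state and the disturbance are fixed arbitrarily, so $K_t$ is a function of $W_1,\dots,W_{t-1}$.

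\section{Solution Method}\label{Solution}

The plan is as follows.
To defeat a learner, it is enough to answer each gain with a weight that makes it unsafe and rules out very few candidates for $K^\star$.
We first show that, on delay-line plants, a weight can test one entry of the frequency response.
Concentration of measure then gives the exponential lower bound.
A test is specified by a frequency and two directions, which amount to $2d$ real parameters.
For the sharp bound, we build a $2d$-dimensional manifold of candidates on which each test removes only a ball of radius $O(\sqrt\delta)$.
Last, we show that the same count of parameters limits the adversary on every plant.

\subsection{Attacks}

\begin{definition}[Attack]
A set $\mathcal{W}$ of weights is an $(\alpha,\delta)$-attack if there is a probability measure $\nu$ on $\cS$ with the following property.
For every gain $K\in\R^{m\times n}$, some $W\in\mathcal{W}$ satisfies
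\begin{align}\label{EqnAttack}
f_W(K)\ge1\qquad\text{and}\qquad\nu\{K':f_W(K')>1-\delta\}\le\alpha .
\end{align}
\end{definition}

\begin{lemma}\label{LemAttack}
Let $\mathcal{W}$ be an $(\alpha,\delta)$-attack and let $T<1/\alpha$.
For every deterministic static learner, there are $W_1,\dots,W_T\in\mathcal{W}$ and $K^\star\in\cS$ such that $f_{W_t}(K_t)\ge1$ and $f_{W_t}(K^\star)\le1-\delta$ for all $t\le T$.
\end{lemma}
\begin{proof}
Simulate the learner in advance, and answer each $K_t$ with a weight that satisfies (\ref{EqnAttack}).
The gains that miss the margin in some round have measure at most $T\alpha<1$.
\end{proof}

The same proof defeats a randomized learner if the adversary may see $K_t$ before choosing $W_t$.
An attack also has an offline meaning.
No static gain meets all of its specifications, although any fewer than $1/\alpha$ of them can be met with margin $\delta$.

\subsection{Weights Can Test the Frequency Response}

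A \emph{delay-line plant} of length $\ell\ge4$ has state $x=(x^1,\dots,x^\ell)$, with $x^j\in\R^p$, and dynamics
\begin{align}\label{EqnDelay}
x^1_{t+1}=w_t,\qquad x^j_{t+1}=x^{j-1}_t+B_ju_t\quad(2\le j\le\ell),\qquad B_1=B_2=B_3=0 .
\end{align}
Let $X$ and $G$ be its open-loop maps from $w$ and $u$ to $x$.
Their $j$-th blocks are $\zeta^jI$ and $\sum_{i\le j}\zeta^{j-i+1}B_i$.
For stabilizing $K$, we have $\Phi_K=X+GU_K$.

Let $\Pi x:=(x^1,x^2,x^3)$.
These coordinates form the \emph{head} of $(x,u)$, and the others form the \emph{tail}.
The head does not depend on the gain, since $\Pi\Phi_K(\zeta)v=(\zeta v,\zeta^2v,\zeta^3v)$.
A weight is \emph{$(\mu,\sigma)$-simple} if $\mu I\le W\le\sigma I$ and its diagonal block on the tail is a multiple of the identity.
The last condition is needed only in Section~\ref{Averaged}.
A gain is \emph{$L$-regular} if it is stabilizing and both $Z_K(e^{\ii\omega})$ and its derivative in $\omega$ have norm at most $L$ for all $\omega$.

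A \emph{test} is a triple $\xi=(\omega,b,v)$ with $\omega\in(0,\pi)$, $b\in\CC^n$, and a unit vector $v\in\CC^p$.
Its value at a stabilizing gain is
\begin{align*}
\psi_\xi(K):=\re\,b^*\Phi_K(e^{\ii\omega})v .
\end{align*}

\begin{lemma}\label{LemTest}
Let $L\ge1$.
There is a constant $C$, depending only on $L$, with the following property.
On any delay-line plant, for each test with $1/L\le\omega\le\pi-1/L$ and $|b|\le L$, and each $\tau\in(0,1]$, there is a $(\tau^2,C)$-simple weight $W(\xi,\tau)$ such that $F(\tau,\xi,K):=(f_{W(\xi,\tau)}(K)-1)/\tau$ satisfies:
\begin{enumerate}
\item $F(\tau,\xi,K)\ge\psi_\xi(K)$ for every stabilizing $K$.
\item $F(\tau,\xi,K)\le\psi_\xi(K)+C\tau$ for every $L$-regular $K$.
\item Near each point $(0,\xi,K)$ with $K$ stabilizing, $F$ extends to a smooth function of all its arguments, and $F(0,\xi,K)=\psi_\xi(K)$.
\end{enumerate}
\end{lemma}
\begin{proof}
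We use the head to place the peak of the frequency response at $(\omega,v)$, and add a small cross term that reads the state there.

\step{A}{The Weight}
Every complex matrix $M$ can be written uniquely as $e^{\ii\omega}M_1+e^{2\ii\omega}M_2$, where $M_1,M_2$ are real and have norm at most $\|M\|/\sin\omega$.
Let $J$ and $\Gamma$ be the matrices $[M_1\;M_2\;0]$ obtained from $M=I-vv^*$ and $M=bv^*$, respectively.
Let $\Delta:=[I\;\;{-2\cos\omega}\,I\;\;I]$.
Choose $a_1,a_2>0$, depending only on $L$, so that $a_1\|\Delta^T\Delta+J^TJ\|\le1/6$ and $a_2\ge1+\frac32\|\Gamma\|^2$.
Define $W(\xi,\tau)$ by the quadratic form
\begin{align*}
\tfrac13|\Pi x|^2-a_1|\Delta\Pi x|^2-a_1|J\Pi x|^2+\tau\,x^T\Gamma\Pi x+a_2\tau^2(|x|^2+|u|^2).
\end{align*}
There is no cross term between $x$ and $u$, and the tail block is $a_2\tau^2I$.
The first three terms sum to at least $\frac16|\Pi x|^2$, while $\tau|x^T\Gamma\Pi x|\le\frac16|\Pi x|^2+\frac32\tau^2\|\Gamma\|^2|x|^2$.
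Hence the weight is $(\tau^2,C)$-simple.

\step{B}{The Two Bounds}
Let $\zeta=e^{\ii\omega'}$ with $\omega'\in[0,\pi]$, let $v'$ be a unit vector, and put $e:=(\zeta v',\zeta^2v',\zeta^3v')$.
The Hermitian form of the weight at $Z_K(\zeta)v'$ equals
\begin{align}\label{EqnForm}
1-4a_1(\cos\omega'-\cos\omega)^2-a_1|Je|^2+\tau\re\,(\Gamma e)^*\Phi_K(\zeta)v'+a_2\tau^2|Z_K(\zeta)v'|^2 .
\end{align}
At $(\omega',v')=(\omega,v)$ we have $Je=0$ and $\Gamma e=b$. This gives 1).

For 2), choose the phase of $v'$ so that $v^*v'\ge0$, and let $s:=|\omega'-\omega|+|v'-v|$. Then
\begin{align*}
|\omega'-\omega|&\le C|\cos\omega'-\cos\omega|,\\
|v'-v|&\le\sqrt2\,|(I-vv^*)v'|\le\sqrt2\,|Je|+C|\omega'-\omega| .
\end{align*}
So for $L$-regular $K$, the value (\ref{EqnForm}) is at most $1-s^2/C+\tau\psi_\xi(K)+C\tau s+C\tau^2$.
Maximizing over $s$ gives 2).

\step{C}{Smoothness}
Formula (\ref{EqnF}) makes sense for all real $\tau$.
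At $\tau=0$, the largest eigenvalue at frequency $\omega'$ is at most $1-4a_1(\cos\omega'-\cos\omega)^2$.
At $\omega'=\omega$ the matrix is $I-a_1(I-vv^*)$, whose largest eigenvalue is $1$ and is simple.
The maximum over $\omega'$ is therefore unique, interior, and nondegenerate.
By the implicit function theorem, $f_{W(\xi,\tau)}(K)$ is smooth in $(\tau,\xi,K)$ near the given point.
At $\tau=0$ it equals $1$, and by (\ref{EqnForm}) its derivative in $\tau$ is $\psi_\xi(K)$.
This gives 3).
\end{proof}

The next lemma turns an error in the impulse response into a safety violation.

\begin{lemma}\label{LemCoarse}
Let $L\ge1$ and $\eta\in(0,1]$.
There are $\delta_1,\mu,\sigma>0$, depending only on $L$ and $\eta$, with the following property on any delay-line plant.
Let $\Psi=\sum_{j\ge1}\Psi_j\zeta^j$ be stable and real-rational, with $\|\Psi\|_\infty\le L$.
Let $K$ be a gain with $\|(A+BK)^{j-1}D-\Psi_j\|\ge\eta$ for some $j\ge1$.
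Then there are a $(\mu,\sigma)$-simple weight $W$, a frequency $\omega$, and unit vectors $b,v$ such that $f_W(K)\ge1$, and $f_W(K')\le1-\delta_1$ for every $L$-regular $K'$ with
\begin{align}\label{EqnClose}
|b^*(\Phi_{K'}-\Psi)(e^{\ii\omega})v|\le\eta/8 .
\end{align}
\end{lemma}
\begin{proof}
If $K$ is not stabilizing or $\|Z_K\|_\infty\ge2L$, take $W=I/(4L^2)$. Then $f_W(K')\le1/4$.

Otherwise, $\|(\Phi_K-\Psi)(e^{\ii\omega})\|\le3L$ for all $\omega$.
The mean of this norm over $[0,\pi]$ is at least $\eta$, because it bounds every Fourier coefficient.
Let $L':=4L/\eta$.
Frequencies within $1/L'$ of $0$ or $\pi$ contribute less than $\eta/2$ to the mean.
So there is a test $\xi$ with $1/L'\le\omega\le\pi-1/L'$ and $|b|=1$ such that $\psi_\xi(K)\ge g+\eta/2$, where $g:=\re\,b^*\Psi(e^{\ii\omega})v$.

Apply Lemma~\ref{LemTest} with $L'$, and fix $\tau$ so that $C\tau\le\eta/8$ and $\tau(L+1)\le1/2$. Then
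\begin{align*}
f_{W(\xi,\tau)}(K)\ge1+\tau(g+\eta/2),\qquad f_{W(\xi,\tau)}(K')\le1+\tau(g+\eta/4).
\end{align*}
Divide the weight by $1+\tau(g+\eta/2)\in[1/2,3/2]$, and take $\delta_1=\tau\eta/6$.
\end{proof}

\subsection{Exponential Lower Bound at a Fixed Margin}

We now choose random gains whose responses, as seen by any one test, concentrate around a transfer matrix that no static gain can approximate.

\begin{theorem}\label{ThmExp}
There are absolute constants $\delta_0,\mu,\sigma,c_0>0$ such that the following holds for every $m\ge2$.
The delay-line plant with $p=m$, $\ell=4$, and $B_4=I$ has an $(8e^{-c_0(m-1)},\delta_0)$-attack by $(\mu,\sigma)$-simple weights, with $(\kappa,\epsilon)=(64,1/4)$.
Hence, under Assumption~\ref{Assump} with $\delta=\delta_0$, every deterministic static learner can be made unsafe in rounds $1,\dots,T$ for any $T<e^{c_0(m-1)}/8$.
\end{theorem}
\begin{proof}
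We construct $\nu$ and $\Psi$, and then apply Lemma~\ref{LemCoarse}.

\step{A}{The Candidates}
Let $a=(0,\pm1,\dots,\pm1)^T/\sqrt{m-1}$ have independent uniform signs.
Let $\nu$ be the law of
\begin{align*}
K_a:=[0\;\;0\;\;0\;\;M],\qquad M:=\tfrac12(e_1a^T+ae_1^T).
\end{align*}
We have $\|M\|=1/2$, $M^2=(e_1e_1^T+aa^T)/4$, and $M^3=M/4$.
The choice $H=\diag(I,4I,16I,64I)$ shows that $K_a\in\cS$.
The last block of $\Phi_{K_a}$ is
\begin{align*}
\zeta^4(I-\zeta M)^{-1}=\zeta^4\Big(I+\frac{\zeta^2e_1e_1^T}{4-\zeta^2}\Big)+\zeta^4\,\frac{4\zeta M+\zeta^2aa^T}{4-\zeta^2}.
\end{align*}
Let $\Psi$ be $\Phi_{K_a}$ with the last summand deleted. It does not depend on $a$.
For an absolute constant $L$, every $K_a$ is $L$-regular and $\|\Psi\|_\infty\le L$.

\step{B}{No Gain is Close to $\Psi$}
Let $K=[K_1\;K_2\;K_3\;K_4]$, and let $Y_j$ be the last block of $(A+BK)^{j-1}D$.
For $j\ge4$ the other blocks vanish, so $Y_{j+1}=K_4Y_j$.
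The last blocks of $\Psi_4,\Psi_5,\Psi_6$ are $I$, $0$, and $e_1e_1^T/4$.
Suppose that $Y_4,Y_5,Y_6$ are within $1/6$ of these.
Then $\|K_4\|=\|Y_5Y_4^{-1}\|\le1/5$, and so $\|Y_6\|\le1/30$.
This contradicts $\|Y_6\|\ge1/4-1/6$.
Therefore Lemma~\ref{LemCoarse} applies to every gain, with $\eta=1/6$.

\step{C}{Each Test Removes Few Candidates}
Let $b,v$ be unit vectors, and let $b^4$ be the last block of $b$. On $|\zeta|=1$,
\begin{align*}
|b^*(\Phi_{K_a}-\Psi)v|\le\tfrac23\big(|a^Tv|+|a^Tb^4|\big)+\tfrac13|a^Tv||a^Tb^4|\le|a^Tv|+|a^Tb^4| .
\end{align*}
By Hoeffding's inequality for the real and imaginary parts, each term on the right exceeds $1/96$ with probability at most $4e^{-c_0(m-1)}$, where $c_0=1/(2\cdot96^2)$.
Thus (\ref{EqnClose}) fails with probability at most $8e^{-c_0(m-1)}$.
Lemma~\ref{LemCoarse} gives the attack with $\delta_0=\delta_1$, and Lemma~\ref{LemAttack} gives the last claim.
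\end{proof}

\subsection{Frames}

For the sharp exponent, we need tests whose gradients balance at $K=0$ and leave exactly $2d$ directions free.
We first find such tests.
We then choose $B$ so that the second-order term is negative in all the free directions.

Let $V_\ell$ be the space of real $m\times p$ matrix polynomials $N(\zeta)=\sum_{j=1}^\ell N_j\zeta^j$.
On a delay-line plant, $K\mapsto KX$ identifies the gains with $V_\ell$.
By interpolation at conjugate pairs, the values $N(e^{\ii\omega})$ can be prescribed freely at up to $\ell/2$ distinct frequencies in $(0,\pi)$.
A \emph{probe} is a triple $\theta=(\omega,y,v)$ with $\omega\in(0,\pi)$ and nonzero $y\in\CC^m$, $v\in\CC^p$.
For any $m\times p$ transfer matrix $N$, write
\begin{align*}
N[\theta]:=y^*N(e^{\ii\omega})v,\qquad\phi_\theta(N):=\re N[\theta].
\end{align*}

\begin{definition}[Frame]\label{DefFrame}
Let $\ell\ge4$ and $r:=\ell mp-2d$.
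Probes $\theta_0,\dots,\theta_r$ form a frame of length $\ell$ if:
\begin{enumerate}
\item $\phi_{\theta_1},\dots,\phi_{\theta_r}$ are linearly independent on $V_\ell$. Their common kernel $\cT$ then has dimension $2d$.
\item $\phi_{\theta_0}$ vanishes on $\cT$, and $\omega_0\notin\{\omega_1,\dots,\omega_r\}$.
\item There is no nonzero $N\in\cT$ for which $\theta\mapsto\phi_\theta(N)$ is stationary at $\theta_0$.
\end{enumerate}
The \emph{multipliers} are the unique $\lambda_i$ with $\lambda_0=1$ and $\sum_{i=0}^r\lambda_i\phi_{\theta_i}=0$ on $V_\ell$.
The frame is \emph{positive} if all $\lambda_i>0$.
\end{definition}

Condition 3) says that $\theta\mapsto\phi_\theta|_{\cT}$ has a surjective derivative at $\theta_0$.
For $i\ge1$, replacing $y_i$ by $-y_i$ changes the sign of $\lambda_i$, and preserves $\cT$ and $\lambda_i\phi_{\theta_i}$.
So a frame with nonzero multipliers can be made positive.

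\begin{lemma}\label{LemFrame}
For all $m,p\ge2$, there is a frame of length $4$.
\end{lemma}
\begin{proof}
Each $N\in V_4$ can be written uniquely as
\begin{align*}
N(\zeta)=\zeta^2P(s)+\zeta^3S(s),\qquad s=(\zeta+\zeta^{-1})/2,
\end{align*}
where $P$ and $S$ are real matrix polynomials of degree at most one.
For $\zeta=e^{\ii\omega}$ with $\omega\in(0,\pi)$, the numbers $\zeta^2,\zeta^3$ are independent over $\R$.
Hence, for real nonzero $y,v$ and $s\in(-1,1)$, both $y^TP(s)v$ and $y^TS(s)v$ are functionals of probes at frequency $\arccos s$.

On the upper left $2\times2$ corner of $P$, impose the five conditions
\begin{align*}
P_{22}(\tfrac13)=0,\qquad(e_1\pm e_2)^TP(\tfrac12)(e_1\pm e_2)=0,\qquad(e_1\pm e_2)^TP(\tfrac14)(e_1\mp e_2)=0 .
\end{align*}
The corner has eight coefficients, and the solutions form the three-dimensional space
\begin{align*}
P_{11}=-\alpha_1s,\quad P_{22}=\alpha_1(3s-1),\quad P_{12}+P_{21}=\alpha_2(2s-1),\quad P_{12}-P_{21}=\alpha_3(4s-1).
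\end{align*}
Require each other entry of $P$, and each entry of $S$, to vanish at $s=1/2$.
If such an entry lies in neither the first row nor the first column, require it to vanish at $s=1/4$ as well.
All these conditions are independent.
Their kernel $\cT$ has dimension $3+(m+p-4)+(m+p-1)=2d$.

Take $\theta_0=(\pi/2,e_1,e_1)$.
Since $N(\ii)=-P(0)-\ii S(0)$, we have $\phi_{\theta_0}(N)=-P_{11}(0)=0$ on $\cT$.
Suppose that $N\in\cT$ and $\phi_\theta(N)$ is stationary at $\theta_0$.
Varying $y$ and $v$ shows that the first column and first row of $N(\ii)$ vanish.
So all parameters of $N$ other than $\alpha_1$ are zero.
Then $\re N_{11}(e^{\ii\omega})=-\alpha_1\cos2\omega\cos\omega$, whose derivative at $\pi/2$ is $-\alpha_1$.
Therefore $N=0$.
\end{proof}

Some multipliers of this frame are zero.
We remove the zeros with the generalized trisecant lemma.

\begin{lemma}[{\cite[Proposition 2.6]{chiantini}}]\label{LemTrisecant}
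Let $\mathcal{X}$ be an irreducible variety in a complex projective space, contained in no hyperplane, and let $1\le k\le\operatorname{codim}\mathcal{X}$.
For all $k$-tuples in a nonempty Zariski open subset of $\mathcal{X}^k$, the span of the $k$ points contains no other point of $\mathcal{X}$.
\end{lemma}

\begin{lemma}\label{LemGeneric}
Let $\mathcal{O}$ be a dense open set of $r$-tuples of probes.
Every frame is a limit of frames that have $(\theta_1,\dots,\theta_r)\in\mathcal{O}$ and no zero multiplier.
\end{lemma}
\begin{proof}
Under small changes of $\theta_1,\dots,\theta_r$, the kernel $\cT$ has a smoothly varying basis $N^1,\dots,N^{2d}$.
By condition 3) and the implicit function theorem, the equations $\phi_{\theta_0}(N^j)=0$ have a solution $\theta_0$ that varies continuously.
So every nearby $r$-tuple extends to a nearby frame.

Substitute $e^{\ii\omega}=(1+\ii s)/(1-\ii s)$ with $s>0$.
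The coordinates of $\phi_\theta\in V_\ell^*$ become rational functions of $s$ and of the real and imaginary parts of $y,v$.
Let $\mathcal{X}$ be the Zariski closure of the points $[\phi_\theta]$ in complex projective space of dimension $\ell mp-1$.
It is irreducible, being the closure of the image of a rational map.
It lies in no hyperplane, because a polynomial annihilated by all probes is zero.
On a dense set of probes, we can normalize $v_1=1$ and $\re y_1=1$ without changing $[\phi_\theta]$, where the subscripts here denote first coordinates.
This leaves $1+(2p-2)+(2m-1)=2d$ parameters.
Hence $\operatorname{codim}\mathcal{X}\ge r-1$.

Real parameters are Zariski dense.
So, outside a nowhere dense set of $r$-tuples, the conclusion of Lemma~\ref{LemTrisecant} holds for every choice of $r-1$ of the points $[\phi_{\theta_1}],\dots,[\phi_{\theta_r}]$.
Take a nearby tuple in $\mathcal{O}$ outside that set.
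If some $\lambda_j=0$, then $[\phi_{\theta_0}]\in\mathcal{X}$ lies in the span of $r-1$ of these points, and so equals one of them.
This is impossible, because values at the distinct frequencies $\omega_0$ and $\omega_i$ can be prescribed independently.
\end{proof}

\begin{proposition}\label{PropCurv}
For all $m,p\ge2$, there are a delay-line plant of length $\ell\le8mp$ with $B$ injective, and a positive frame of length $\ell$, such that the quadratic form
\begin{align}\label{EqnCurv}
\mathcal{Q}(K):=\sum_{i=0}^r\lambda_i\,\phi_{\theta_i}(KGKX)
\end{align}
is negative definite on $\{K:KX\in\cT\}$.
\end{proposition}
\begin{proof}
We lengthen the frame of Lemma~\ref{LemFrame} until $B$ has enough free entries to prescribe the second-order term at each of its frequencies.

\step{A}{A Generic Short Frame}
Let $r_0:=4mp-2d$. Since $mp\ge d$, we have $r_0\ge2mp$.
The map $N\mapsto(N[\theta_i])_{i=1}^{r_0}$ is injective on $V_4$ for some tuple of probes, for instance one that reads every entry at two frequencies.
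By analyticity, it is injective for a dense open set of tuples.
By Lemmas~\ref{LemFrame} and~\ref{LemGeneric}, there is a positive frame $\theta_0,\dots,\theta_{r_0}$ of length $4$ with distinct frequencies for which this map is injective.
Call its kernel $\cT_0$.

Choose a real $p\times m$ matrix polynomial $h$ of degree at most $2r_0+1$ with $h(e^{\ii\omega_i})=v_iy_i^*$ for $0\le i\le r_0$.
For $N\in\cT_0$, each $N[\theta_i]$ is purely imaginary. So for nonzero $N\in\cT_0$,
\begin{align}\label{EqnNeg}
\sum_{i=0}^{r_0}\lambda_i\,\phi_{\theta_i}(NhN)=\sum_{i=0}^{r_0}\lambda_i\re\big(N[\theta_i]^2\big)=-\sum_{i=0}^{r_0}\lambda_i\,|N[\theta_i]|^2<0 .
\end{align}

\step{B}{A Long Frame}
Choose $r_0+2$ new distinct frequencies in $(0,\pi)$.
Let $\chi(\zeta)$ be the product of $\zeta^2-2\zeta\cos\omega+1$ over these frequencies.
Let $\ell:=\deg\chi+4=2r_0+8\le8mp$.
The real and imaginary parts of all entries at the new frequencies give $(\ell-4)mp$ independent probes on $V_\ell$.
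Their common kernel is $\chi V_4$.

For a probe $\theta$ near one of the $\theta_i$, put $\tilde\theta:=(\omega,\,y/\overline{\chi(e^{\ii\omega})},\,v)$.
The map $\theta\mapsto\tilde\theta$ is a local diffeomorphism, and $(\chi N)[\tilde\theta]=N[\theta]$ for every $N$.
Hence $\tilde\theta_0,\dots,\tilde\theta_{r_0}$ and the new probes form a frame of length $\ell$, with kernel $\chi\cT_0$.
Restricting its linear relation to $\chi V_4$ shows that the multiplier of $\tilde\theta_i$ is still $\lambda_i$.

\step{C}{The Input Matrix}
Define $B_1,B_2,\dots$ by the expansion at infinity
\begin{align*}
h(\zeta)/\chi(\zeta)=\sum_{i\ge1}B_i\,\zeta^{1-i},
\end{align*}
and use the first $\ell$ of them in (\ref{EqnDelay}).
Since $\deg h\le\deg\chi-3$, we have $B_1=B_2=B_3=0$.
For $K=[K_1\;\cdots\;K_\ell]$, the polynomial $KG=\sum_{i\le j}K_jB_i\zeta^{j-i+1}$ consists of the positive powers in the expansion of $(KX)\,h/\chi$.
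If $KX=\chi N$ with $N\in V_4$, this product is $Nh$, which has only positive powers.
Thus $KG=Nh$ and $KGKX=\chi\,NhN$.
The new probes vanish on this polynomial.
For $N\in\cT_0$, the form (\ref{EqnCurv}) therefore equals (\ref{EqnNeg}), and is negative definite.

\step{D}{A Final Perturbation}
Negative definiteness survives small changes of the frame and of $B$.
Use Lemma~\ref{LemGeneric} and sign changes to make the long frame positive.
Since $(\ell-3)p\ge m$, a small change of $B_4,\dots,B_\ell$ makes $B$ injective.
\end{proof}

\subsection{Lower Bound in Terms of the Margin}

We can now prove our main lower bound.
Neither the plant nor the bounds on the weights depend on $\delta$.

\begin{theorem}\label{ThmMargin}
For all $m,p\ge2$, there are a delay-line plant with $n\le8mp^2$ and positive constants $\kappa,\epsilon,\mu,\sigma,C,\delta_0$ such that, for every $\delta\in(0,\delta_0]$, the plant has a $(C\delta^{m+p-1},\delta)$-attack by $(\mu,\sigma)$-simple weights.
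Hence, under Assumption~\ref{Assump}, every deterministic static learner can be made unsafe in rounds $1,\dots,T$ for any $T<\delta^{-(m+p-1)}/C$.
\end{theorem}
\begin{proof}
Take the plant and frame of Proposition~\ref{PropCurv}, and identify $K$ with $KX$.
Constants in this proof may depend on them, but not on $\delta$.

\step{A}{From Probes to Weights}
Since $B$ is injective, so is $G=\zeta(I-\zeta A)^{-1}B$ on the unit circle.
To a probe $\theta$, associate the test
\begin{align*}
\xi(\theta):=\big(\omega,\;|v|\,G(G^*G)^{-1}y,\;v/|v|\big),
\end{align*}
with $G$ evaluated at $e^{\ii\omega}$.
From $\Phi_K=X+GU_K$, we obtain
\begin{align}\label{EqnExpand}
\psi_{\xi(\theta)}(K)-\psi_{\xi(\theta)}(0)=\phi_\theta(U_K),\qquad U_K=KX+KGKX+O(\|K\|^3).
\end{align}
Apply Lemma~\ref{LemTest} with $L$ large enough to cover all probes near the frame.
Write $W(\theta,\tau)$ and $F(\tau,\theta,K)$ for the resulting weights and functions.

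\step{B}{Local Coordinates}
Let $a$ be the orthogonal projection of $K$ onto $\cT$, and let
\begin{align*}
s_i:=F(\tau,\theta_i,K)-F(\tau,\theta_i,0),\qquad1\le i\le r .
\end{align*}
At $\tau=0$ and $K=0$, the derivative of $s_i$ in $K$ is $\phi_{\theta_i}$.
So for small $\tau$, the pair $(a,s)$ is a system of coordinates centered at $K=0$, and it depends smoothly on $\tau$.

By condition 3) of Definition~\ref{DefFrame}, there is a smooth family of probes $\theta(\beta)$, for $\beta$ near $0\in\R^{2d}$, such that $\theta(0)=\theta_0$ and $\beta\mapsto\phi_{\theta(\beta)}|_{\cT}$ has an invertible derivative at $0$.
Let $g(\tau,\beta,a,s)$ be $F(\tau,\theta(\beta),K)$ written in the coordinates $(a,s)$.
By (\ref{EqnExpand}), at the origin of all four arguments,
\begin{align*}
\partial_ag=0,\qquad\partial_\beta\partial_ag\ \text{is invertible},\qquad\partial_{s_i}g=-\lambda_i<0,\qquad\partial_a^2g<0 .
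\end{align*}
To see the last property, set $\tau$, $\beta$, and $s$ to zero.
Then $\phi_{\theta_i}(U_K)=0$ for $i\ge1$, and $K=a+O(|a|^2)$.
Up to a constant, $g$ therefore equals $\sum_{i=0}^r\lambda_i\phi_{\theta_i}(U_K)$.
The linear terms of this sum cancel, which leaves $\mathcal{Q}(a)+O(|a|^3)$.

The implicit function theorem gives a smooth $\beta(\tau,a)$ with $\beta(0,0)=0$ and $\partial_ag(\tau,\beta(\tau,a),a,0)=0$.
Fix a sufficiently small $\rho>0$, and fix $\tau\in(0,\rho]$.
Let $\mathcal{B}$ be the neighborhood of $K=0$ given by $|a|\le\rho$ and $\max_i|s_i|\le\rho$.
For $|a|\le\rho$, let $g_a:=g(\tau,\beta(\tau,a),\cdot,\cdot)$.
By continuity of the derivatives above and Taylor's theorem, there is $c_1>0$ such that, throughout $\mathcal{B}$,
\begin{align}\label{EqnCap}
-C\le\partial_{s_i}g_a\le0,\qquad g_a(a',0)\le g_a(a,0)-c_1|a'-a|^2 .
\end{align}

\step{C}{Gains Outside $\mathcal{B}$}
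Put $Y_j:=(A+BK)^{j-1}D$. Then
\begin{align*}
(A+BK)\,[Y_1\;\cdots\;Y_\ell]=[Y_2\;\cdots\;Y_{\ell+1}].
\end{align*}
At $K=0$, the matrix $[Y_1\;\cdots\;Y_\ell]$ is the identity.
As $B$ is injective, $K$ is small whenever $Y_1,\dots,Y_{\ell+1}$ are close to their values at $K=0$.
So there is $\eta\in(0,1]$ such that every $K\notin\mathcal{B}$ has $\|Y_j-A^{j-1}D\|\ge\eta$ for some $j$.

Let $\mathcal{N}\subset\mathcal{B}$ be a neighborhood of $0$ whose members $K'$ are $(4^\ell,1/4)$-strongly stable, are $L$-regular for a fixed $L$, and satisfy $\|\Phi_{K'}-X\|_\infty\le\eta/8$.
Strong stability near $0$ follows from the choice $H=\diag(I,4I,\dots,4^{\ell-1}I)$.
Apply Lemma~\ref{LemCoarse} with $\Psi=X$.
For each $K\notin\mathcal{B}$, it gives a weight with $f_W(K)\ge1$ and $f_W\le1-\delta_1$ on all of $\mathcal{N}$.

\step{D}{The Attack}
Let $\Lambda_i:=f_{W(\theta_i,\tau)}(0)>0$, and let $C_1:=\max_i\Lambda_i/\tau$.
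Let $\nu$ be the law of the gain with coordinates
\begin{align*}
\big(a',\,-C_1\delta\,(1,\dots,1)\big),\qquad a'\ \text{uniform on}\ \{a'\in\cT:|a'|\le\rho'\}.
\end{align*}
Choose $\rho'>0$ and $\delta_0\le\delta_1$ so that these candidates lie in $\mathcal{N}$ for all $\delta\le\delta_0$.
We answer a gain $K$ in one of three ways.

If $K\notin\mathcal{B}$, use the weight from Step~C. Every candidate keeps the margin $\delta$.

If $K\in\mathcal{B}$ and some $s_i\ge0$, use $W=W(\theta_i,\tau)/\Lambda_i$.
On $\mathcal{B}$ we have $f_W=1+\tau s_i/\Lambda_i$.
So $K$ is unsafe, and again every candidate keeps the margin.

Otherwise, $K$ has coordinates $(a,s)$ with all $s_i<0$.
Let $W':=W(\theta(\beta(\tau,a)),\tau)$, and let $\Lambda$ be the value of $f_{W'}$ at the gain $(a,0)$.
By compactness, $\Lambda$ lies between two positive constants.
Use $W=W'/\Lambda$, so that $f_W=1+\tau(g_a-g_a(a,0))/\Lambda$ on $\mathcal{B}$.
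The first part of (\ref{EqnCap}) gives $f_W(K)\ge1$.
For a candidate $K'$, both parts together give
\begin{align*}
f_W(K')\le1+\frac{\tau}{\Lambda}\big(C\delta-c_1|a'-a|^2\big).
\end{align*}
This exceeds $1-\delta$ only if $|a'-a|\le C\sqrt\delta$.
Since $\dim\cT=2d$, that event has probability at most $C\delta^d$.

In all three cases the weight is $(\mu,\sigma)$-simple, with $\mu,\sigma$ independent of $K$ and $\delta$.
Lemma~\ref{LemAttack} gives the last claim.
\end{proof}

\subsection{Online Algorithm}

We return to an arbitrary plant.
In this subsection and the next, $C$ depends only on $\kappa,\epsilon,\sigma,\|B\|$, and $\|D\|$, and all weights satisfy $W\le\sigma I$.

For $K\in\cS$, we have $\|(A+BK)^j\|\le\kappa(1-\epsilon)^j$.
Hence $\Phi_K$, its first two derivatives, and $G_K:=\sum_{j\ge1}\zeta^j(A+BK)^{j-1}B$ are bounded by $C$ on the unit circle.
For $K,K_0\in\cS$, the resolvent identity gives
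\begin{align}\label{EqnResolvent}
Z_K-Z_{K_0}=\begin{bmatrix}G_{K_0}\\I+K_0G_{K_0}\end{bmatrix}(K-K_0)\Phi_K .
\end{align}
In particular, $\sqrt{f_W}$ is $C$-Lipschitz on $\cS$.

Say that $W$ \emph{rejects} $K$ if $\sqrt{f_W(K)}>1-\delta/4$.
Let $\cV_1$ be a maximal $\delta/(4C)$-separated subset of $\cS$, where $C$ is the Lipschitz constant.
A volume comparison gives
\begin{align}\label{EqnNet}
\log|\cV_1|\le Cmn\log(1/\delta).
\end{align}
Since $\sqrt{1-\delta}\le1-\delta/2$, the member of $\cV_1$ nearest to $K^\star$ is never rejected.

The next lemma bounds the number of gains that can each be singled out by a weight.

\begin{lemma}\label{LemHelly}
There is a positive integer $M\le(C/\delta)^d$ with the following property.
Suppose that $K_1,\dots,K_k\in\cS$ and weights $W_1,\dots,W_k$ are such that $f_{W_i}(K_i)\ge1$ and $W_i$ rejects no $K_j$ with $j\ne i$.
Then $k\le M$.
\end{lemma}
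\begin{proof}
Assume that $k\ge2$. We reduce each weight to a probe, and then show that the probes, together with certain gradients, are well separated.

\step{A}{Reduction to Probes}
Fix $K_0\in\cS$, and let $Y_j:=(K_j-K_0)\Phi_{K_j}$.
Choose $\omega_i\in[0,\pi]$ and unit vectors $b_i,v_i$ with $\re\,b_i^*W_i^{1/2}Z_{K_i}(e^{\ii\omega_i})v_i\ge1$.
With $K_j$ in place of $K_i$, this expression is at most $1-\delta/4$.
Subtract, apply (\ref{EqnResolvent}), and normalize the vector on the left.
We obtain unit vectors $y_i\in\CC^m$ and $\delta':=\delta/C$ such that
\begin{align}\label{EqnGap}
\re\,y_i^*(Y_i-Y_j)(e^{\ii\omega_i})v_i\ge\delta'\qquad\text{for all }j\ne i .
\end{align}

\step{B}{Charts}
Cover the unit spheres of $\CC^p$ and $\CC^m$ by at most $5^{2p}$ and $5^{2m}$ balls of radius $1/2$ with centers on the spheres.
For each $i$, pick a center $\hat v$ within $1/2$ of $v_i$.
Multiply $v_i$ and $y_i$ by a common phase so that $\hat v^*v_i>0$, which preserves (\ref{EqnGap}).
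Then pick a center $\hat y$ within $1/2$ of $y_i$.
There are at most $25^{m+p}\le625^d$ pairs $(\hat y,\hat v)$, so it suffices to count the indices that share one pair.
For these, write
\begin{align*}
y=\sqrt{1-|y'|^2}\,\hat y+y',\qquad v=\sqrt{1-|v'|^2}\,\hat v+v',
\end{align*}
where $\re\hat y^*y'=0$, $\hat v^*v'=0$, and $|y'|,|v'|\le1/2$.
The point $q=(\omega,y',v')$ ranges over a convex subset of the ball of radius $4$ in $\R^{2d}$.
On this set, the gradient and Hessian of $\re\,y^*Y_j(e^{\ii\omega})v$ have norm at most $C$.

\step{C}{Packing}
With a common constant $C$, the functions $g_j(q):=\re\,y^*Y_j(e^{\ii\omega})v+C|q|^2$ are convex.
Let $q_i$ be the point of index $i$, and let $o_i:=\nabla g_i(q_i)$.
For $i\ne j$, (\ref{EqnGap}) and convexity give
\begin{align*}
g_j(q_j)\ge g_i(q_j)+\delta'\ge g_i(q_i)+o_i^T(q_j-q_i)+\delta' .
\end{align*}
Adding the same inequality with $i$ and $j$ exchanged yields $(o_i-o_j)^T(q_i-q_j)\ge2\delta'$.
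Therefore the points $q_i+o_i$ are at distance at least $\sqrt{8\delta'}$ from each other.
They lie in a ball of radius $C$ in $\R^{2d}$, so there are at most $(1+2C/\sqrt{8\delta'})^{2d}$ of them.
This is at most $(C/\delta)^d$ after enlarging $C$.
\end{proof}

Let $\cV\subset\cS$ be finite and nonempty.
Call $K\in\cV$ \emph{central} if every weight for which $K$ is unsafe rejects at least $|\cV|/(4M)$ members of $\cV$.
Algorithm~\ref{Algo} plays a central gain in every round.
We do not claim that it is computationally efficient.

\begin{algorithm}[!h]
\caption{Online Selection of Central Gains}\label{Algo}
\begin{algorithmic}[1]
\State \textbf{Input:} plant $(A,B,D)$, parameters $\kappa,\epsilon,\sigma,\delta$
\State construct the set $\cV_1$
\For{$t=1,2,\dots$}
\State select a central gain $K_t\in\cV_t$ and apply $u_t=K_tx_t$
\State receive $W_t$
\State $\cV_{t+1}\leftarrow\{K\in\cV_t: W_t\text{ does not reject }K\}$
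\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Upper Bounds}

\begin{theorem}\label{ThmUpper}
Let Assumption~\ref{Assump} hold, for any plant and any $m,p\ge1$.
There is a constant $C$, depending only on $\kappa,\epsilon,\sigma,\|B\|$, and $\|D\|$, such that over any horizon:
\begin{enumerate}
\item Algorithm~\ref{Algo} is well defined, and has at most $mn(C/\delta)^{m+p-1}\log(1/\delta)$ unsafe rounds.
\item A randomized static learner has at most $Cmn\log(1/\delta)$ unsafe rounds in expectation.
\item A deterministic learner that uses dynamic state feedback has at most $Cm^2np\log^2(1/\delta)$ unsafe rounds.
\end{enumerate}
\end{theorem}
\begin{proof}
All three learners maintain the sets $\cV_t$, which are never empty.

\step{A}{Deterministic Static Learner}
Suppose that $\cV_t$ has no central gain.
Assign to each member a weight for which it is unsafe and which rejects less than a fraction $1/(4M)$ of $\cV_t$.
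Draw $2M$ members independently and uniformly.
Call a draw \emph{good} if its weight rejects none of the other draws.
By the union bound, each draw is good with probability greater than $1/2$.
So some outcome has more than $M$ good draws, which contradicts Lemma~\ref{LemHelly}.

Thus the algorithm is well defined.
Each unsafe round multiplies $|\cV_t|$ by at most $1-1/(4M)$.
There are at most $4M\log|\cV_1|$ such rounds, and (\ref{EqnNet}) gives 1).

\step{B}{Randomized Static Learner}
Draw $K_t$ uniformly from $\cV_t$.
An unsafe gain is rejected, so round $t$ is unsafe with probability at most $1-|\cV_{t+1}|/|\cV_t|\le\log(|\cV_t|/|\cV_{t+1}|)$.
These bounds sum to at most $\log|\cV_1|$.

\step{C}{Deterministic Dynamic Learner}
Every convex combination $Z=\sum_{K\in\cV_t}\alpha_KZ_K$ is the closed-loop map of a stabilizing dynamic controller.
Indeed, $Dw_t=x_{t+1}-Ax_t-Bu_t$ is known at time $t+1$.
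The controller simulates the state $x^K$ of each loop, and applies $u=\sum\alpha_KKx^K+K_0(x-\sum\alpha_Kx^K)$ with a fixed $K_0\in\cS$.

Truncate the responses after $k=\lceil C\log(1/\delta)\rceil$ coefficients.
This changes $W^{1/2}Z_K$ by at most $\delta/16$ on the unit circle.
The truncations are affine functions of the first $k$ coefficients of $U_K$, so they lie in an affine space of dimension at most $kmp$.
By the centerpoint theorem \cite{matousek}, some convex combination of them has the property that every closed halfspace containing it contains at least a fraction $1/(kmp+1)$ of them, counted with multiplicity.
Play the corresponding $Z$.

If the round is unsafe, then $\re\,b^*W_t^{1/2}Z(e^{\ii\omega})v\ge1$ for some $\omega$ and unit vectors $b,v$.
This linear functional is at least $1-\delta/16$ on the truncation of $Z$.
So it is at least $1-\delta/8$ on $Z_K$ for a fraction $1/(kmp+1)$ of the gains in $\cV_t$, and these gains are rejected.
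Hence there are at most $(kmp+1)\log|\cV_1|$ unsafe rounds.
\end{proof}

On the plants of Theorem~\ref{ThmMargin}, part 1) matches the lower bound up to $O(\log(1/\delta))$.
On the plants of Theorem~\ref{ThmExp}, the constant $C$ is absolute, and the three bounds are $e^{O(m)}$, $O(m^2)$, and $O(m^4)$.
So the exponential count arises only when the learner is both deterministic and static.

\section{Evaluation with Averaged Weights}\label{Averaged}

The update of \cite{source} uses the running averages $\bar W_t:=\frac1t\sum_{j\le t}W_j=\diag(\bar Q_t,\bar R_t)$.
These change by only $O(1/t)$ per round, so safety for $\bar W_t$ may seem easier to maintain.
We first evaluate that update on a scalar plant, and then treat all deterministic updates.

Let $A=B=D=1$. For $-1\le K<0$, we have $f_W(K)=Q/K^2+R$.
With our sign convention, the recursion of \cite{source} is
\begin{align*}
P_t=(1+K_t)^2\tilde P_t+\bar Q_t+\bar R_tK_t^2,\qquad\tilde P_t=\frac{P_t}{1-P_t},\qquad K_{t+1}=-\frac{\tilde P_t}{\bar R_t+\tilde P_t}.
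\end{align*}
Take $K_1=-1$, $(Q_1,R_1)=(0.1,0.1)$, and $(Q_2,R_2)=(0.85,0.1)$.
The gain $K_1$ is safe for both weights and for their average.
The recursion gives $P_1=1/5$ and $K_2=-5/7$. Then
\begin{align*}
f_{\bar W_2}(K_2)=0.475\cdot\tfrac{49}{25}+0.1=1.031 .
\end{align*}
So $K_2$ is unsafe, and the equation for $P_2$ has no real solution.
Safety of the initial gain therefore implies neither safety of later gains nor solvability of the recursion.
The next result shows that no other deterministic update of static gains can guarantee safety on all plants.

\begin{theorem}\label{ThmAvg}
Suppose that a delay-line plant has an $(\alpha,\delta)$-attack by $(\mu,\sigma)$-simple weights, and let $T<1/\alpha$.
There is $c>0$, depending only on $\mu$ and $\sigma$, with the following property.
For every deterministic static learner, there are weights $0<W_t\le I$ and a gain $K^\star\in\cS$ such that
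\begin{align*}
f_{\bar W_t}(K_t)\ge1\qquad\text{and}\qquad f_{\bar W_t}(K^\star)\le1-c\,\delta/T^2\qquad\text{for all }t\le T .
\end{align*}
\end{theorem}
\begin{proof}
Let $W^\circ$ be the weight with quadratic form $\frac13|\Pi x|^2$.
On the unit circle, $Z_K^*W^\circ Z_K=I$ for every stabilizing $K$.
Let $W_t'$ be the answer of the attack to $K_t$, and let $\beta_tI$ be its tail block, so that $\beta_t\in[\mu,\sigma]$.
The matrix $E_t:=(W_t'-W^\circ)/\beta_t$ has tail block $I$ and norm at most $C_2:=(\sigma+1)/\mu$.
With $s:=1/(5C_2T)^2$ and $E_0:=0$, play
\begin{align*}
W_t:=W^\circ+s\big(tE_t-(t-1)E_{t-1}\big).
\end{align*}

The second term has norm at most $2C_2Ts\le1/6$, and its tail block is $sI$.
So $W_t\le I$, and the head block of $W_t$ is at least $I/6$.
The Schur complement of the head block is at least $(s-6(2C_2Ts)^2)I=(s/25)I$.
Hence $W_t>0$.

The averages are $\bar W_t=W^\circ+sE_t$. Therefore
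\begin{align*}
f_{\bar W_t}(K)=1+\frac{s}{\beta_t}\big(f_{W_t'}(K)-1\big)
\end{align*}
for every gain $K$.
In particular, $K_t$ is unsafe for $\bar W_t$.
As in Lemma~\ref{LemAttack}, some $K^\star\in\cS$ has $f_{W_t'}(K^\star)\le1-\delta$ for all $t\le T$.
This gives the claim with $c=1/(25C_2^2\sigma)$.
\end{proof}

On each plant of Theorem~\ref{ThmMargin}, this yields $T$ consecutive unsafe rounds for every $T$, with a margin of order $T^{-2-1/d}$ for the averaged weights.
A safe start does not help.
If $K_1$ is stabilizing, take $W_1'$ to be a small multiple of the identity.
Then round $1$ is safe and rounds $2,\dots,T$ are unsafe, with $c$ now depending also on $K_1$ and the plant.

\section{Conclusion}\label{Conclusion}

This paper counted the $\Hinf$ violations that are unavoidable when bounded weights are disclosed after the gain is chosen, and a strongly stable gain is always safe with margin $\delta$.
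For deterministic static learners and $m,p\ge2$, we showed that the worst-case count grows as $\delta^{-(m+p-1)}$, up to a logarithmic factor.
At a small fixed margin, it can be exponential in the dimension.
Dynamic feedback reduces the count to a polynomial in the dimensions and in $\log(1/\delta)$, as does randomization against weights fixed in advance.
Averaging the weights does not restore invariance of the safe set.

We do not know whether the logarithmic factor is necessary, or whether the exponent $m+p-1$ is attained when $m=1$ or $p=1$.
Our hard plants have $p<n$, and the exact exponent when $DD^T>0$ is open.
So are the exact rate for averaged weights and the existence of efficient algorithms that attain our upper bounds.

\end{document}
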